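\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Bridge}{\texttt{Bridge}}

\title{Bias or Noise? Identifying the Human-LLM Gap\\ When the Judge Is Imperfect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \Bridge{} framework measures the gap between human raters and an LLM judge by a coefficient vector $\gamma$. It assumes that the judge's latent score is an exact linear function of the human latent score and of covariates. We ask whether $\gamma$ can still be recovered, from one judge score and one human rating per item, when the judge also makes independent item-specific errors of unknown distribution. The answer depends on the number of levels in the human rating scale. With two levels, an unbiased noisy judge can be indistinguishable from a noise-free judge with any prescribed bias. With three levels, as in pairwise comparisons that allow ties, $\gamma$ is identified without any moment, smoothness or symmetry condition. With four, so are the judge's slope and the cutoff spacings. For light-tailed human scores and covariates, we give a confidence set that is valid for every sample size and noise law. It shrinks at rate $n^{-1/2}$ under a logarithmic integral condition that admits Cauchy noise. We show that this condition is necessary within a class of P\'olya-type noise laws.
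\end{abstract}

\section{Introduction}

LLM judges disagree with people in two ways. Some disagreement is systematic: a judge may give too much credit to length or formatting. Some is specific to the item: the judge overlooks a bug or misreads a question. The first kind calls for a correction aimed at the feature responsible, and the second calls for a better judge. An audit needs to tell them apart.

Maia Polo et al.~\cite{bridge} introduced \Bridge{} to measure the first kind. Human ratings follow an ordered logit model with latent score $Z^h$. The judge has latent score $Z^l=\beta Z^h+\gamma^\top X$, and a nonzero $\gamma_j$ is reported as a human-LLM gap in feature $j$. This equation has no error term, so the judge's score and the features determine human preference exactly. If the judge does make item-specific errors, the fit can turn them into an apparent dislike of whatever humans like.

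We add the error term and leave its distribution unknown. One might expect that a second judge, repeated human ratings or an instrument is then needed. We show that a third option on the human rating form is enough.

Our contributions are as follows.
\begin{enumerate}
\item We determine how many rating levels identify the model when the noise and latent distributions are unrestricted. Three are necessary and sufficient for $\gamma$. Four are necessary and sufficient for the full parameter, although three suffice whenever the rating is not independent of the covariates (Theorem~\ref{thm:id} and Proposition~\ref{prop:sharp}).
\item We construct an estimator and a finite-sample confidence set that use no information about the noise. For light-tailed latent scores and covariates, both are consistent under every noise law. They converge at rate $n^{-1/2}$ under a condition that allows noise with no mean (Theorem~\ref{thm:rate}), and this condition has a matching lower bound (Theorem~\ref{thm:lower}).
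\item We point out that the Chatbot Arena estimates in~\cite{bridge} have a pattern that noise alone would produce (Section~\ref{sec:practice}).
\end{enumerate}

\subsection{Related work}

Recent work on judge bias leaves this question open. Xu et al.~\cite{xu26} show that covariate bias is not identified from judge comparisons alone. Zhou et al.~\cite{zhou26} identify nonparametric bias functions using human comparisons, but assign one human score per model and exclude residual item-specific effects. Zhang et al.~\cite{zhang26} use ties for another purpose, to identify the ambiguity of an item.

Statistically, ours is an errors-in-variables problem without side information. That a noisy regressor creates spurious coefficients for the other regressors is classical; see Goldberger~\cite{goldberger}. The closest identification theorems are those of Reiers\o l~\cite{reiersol} for linear regression and Schennach and Hu~\cite{sh} for nonlinear regression. Both need an outcome with an independent additive error, which a rating does not have, and both have exceptional cases. K\"uchenhoff~\cite{kuch} identifies binary logistic regression under normality assumptions. The standard methods that leave the latent law free use a known error law~\cite{sc,bt}, additional measurements~\cite{hw}, or errors that shrink with the sample size~\cite{ez}. Theorem~\ref{thm:id} needs none of these. We know of no earlier result in which the number of outcome categories replaces such information.

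Several of our tools have precedents. Exponential reweighting of logistic estimating equations appears in Huang and Wang~\cite{hw}, who remove the unknown error transform with additional measurements. Combining different dichotomizations of an ordered logit outcome is standard in panel data~\cite{muris}. Cancelling a common convolution factor by cross-multiplication comes from blind channel identification~\cite{xltk}. Butucea and Taupin~\cite{bt} use weight functions to obtain parametric rates when the error law is known.

\section{Problem setup}\label{sec:setup}

Each item has a human rating $Y\in\{0,\dots,K\}$, covariates $X\in\R^d$, a human latent score $Z$ and a judge score $W$. In the notation of~\cite{bridge}, $Y=Y^h$, $Z=Z^h$ and $W=Z^l$. We observe i.i.d.\ copies of $(W,X,Y)$. The score $W$ is available when the logit trick of~\cite{bridge} is applied to the judge's log probabilities. With $\sigma$ the logistic function, the model is
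\begin{equation}\label{eq:model}
\Pr(Y<k\mid Z,X)=\sigma(\alpha_k-Z)\quad(1\le k\le K),\qquad W=\beta Z+\gamma^\top X+\eps .
\end{equation}
Here $\beta\ne0$, $\alpha_1<\dots<\alpha_K$, and $\eps$ is independent of $(Z,X,Y)$. \Bridge{} is the case of constant $\eps$.

The law $F$ of $(Z,X)$ and the law $Q$ of $\eps$ are unknown. We write $\varphi$ for the characteristic function of $Q$. The noise need not be centered, so we fix the origin of $Z$ by setting $\alpha_1=0$. The parameter is $\theta=(\beta,\gamma,\alpha_2,\dots,\alpha_K)$. We call $(\theta,F,Q)$ a \emph{structure}. Two structures are \emph{equivalent} if they give the same law to $(W,X,Y)$.

\medskip\noindent\textbf{Why noise looks like bias.} Suppose that $Z\mid X\sim N(\mu^\top X,\varsigma^2)$ and that $\eps$ is normal. The law of $Z$ given $(W,X)$, and hence that of $Y$, then depends only on $W-\gamma_{\rm app}^\top X$, where
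\begin{equation}\label{eq:phantom}
\gamma_{\rm app}=\gamma-\frac{\operatorname{Var}(\eps)}{\beta\varsigma^2}\,\mu .
\end{equation}
The vector $\gamma_{\rm app}$ is the right correction for predicting $Y$. It differs from the judge's bias $\gamma$ by a multiple of the human preference vector $\mu$.

\section{Separating bias from noise}

\subsection{Identification}

\textbf{The shift identity.} Put $U=\beta Z+\gamma^\top X$, $b=1/\beta$ and $c=\gamma/\beta$, so that $Z=bU-c^\top X$. Wherever the expectations converge, define
\[
H_k(s,v)=\E\big[e^{sU+v^\top X}\one\{Y<k\}\big],\qquad G_k(s,v)=\E\big[e^{sU+v^\top X}\one\{Y\ge k\}\big].
\]
Since $\sigma(t)=e^t\sigma(-t)$,
\begin{equation}\label{eq:shift}
G_k(s,v)=e^{-\alpha_k}H_k(s+b,\,v-c).
\end{equation}
At imaginary arguments $(iu,iv)$, the data reveal each of these functions multiplied by $\varphi(u)$. This factor cancels from $H_2/H_1$ and from $G_2/G_1$. By~\eqref{eq:shift}, the second ratio is a constant multiple of the first translated by $(b,-c)$. A second cutoff thus turns the problem into finding a translation.

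The next theorem says when the translation is unique. Its only assumption, Condition~\ref{c:nondeg} in Appendix~\ref{app:conds}, excludes collinearity: $X$ does not lie in a hyperplane, and $Z$ is not a function of $X$.

\begin{theorem}[Identification]\label{thm:id}
Let $(\theta,F,Q)$ satisfy Condition~\ref{c:nondeg}, and let $(\tilde\theta,\tilde F,\tilde Q)$ be any equivalent structure.
\begin{enumerate}
\item[(a)] If $K\ge2$, then $\tilde\gamma=\gamma$.
\item[(b)] If $K\ge3$, then $\tilde\theta=\theta$.
\item[(c)] If $K=2$ and $\tilde\theta\ne\theta$, then $Y$ is independent of $X$, and $\E e^{rZ}=\E e^{-rZ}=\infty$ for some $r>0$.
\end{enumerate}
\end{theorem}

The theorem covers the Gaussian case of Section~\ref{sec:setup}, in which the corresponding linear model is not identified. It also covers laws with no moments or no density, and noise whose characteristic function vanishes outside an interval. Neither threshold on $K$ can be lowered.

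\begin{proposition}[Fewer levels do not suffice]\label{prop:sharp}
Fix any law of $X$ that is not concentrated on an affine hyperplane. The following structures exist and satisfy Condition~\ref{c:nondeg}.
\begin{enumerate}
\item[(a)] For $K=1$ and any $\mu\in\R^d$, a structure with $\beta=1$, $\gamma=0$ and bounded noise that is equivalent to a noise-free structure with $\tilde\beta=2$ and $\tilde\gamma=-\mu$.
\item[(b)] For $K=2$, a structure with $\beta=1$ that is equivalent to a noise-free structure with $\tilde\beta=2$.
\end{enumerate}
\end{proposition}

In part (a) the data follow the original \Bridge{} model exactly. No goodness-of-fit test can reveal that the reported gap is spurious.

\subsection{Model fitting}

Estimating $Q$ would be a deconvolution problem. We avoid it by cross-multiplying. Fix a compact parameter set $\Theta$ and a class $\cF$ of light-tailed laws for $(Z,X)$, as in Condition~\ref{c:class}. For example, $\cF$ can be all laws on a given box, or all laws with a given sub-Gaussian bound. Let $\nu$ be the standard normal law of $\xi=(u,v,v')\in\R\times\R^d\times\R^d$, and let $1-\delta$ be the confidence level.

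\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Model fitting via cross-products}
\begin{enumerate}
\item For each $k$, compute $\hat H_k(u,v)=n^{-1}\sum_{j=1}^n e^{i(uW_j+v^\top X_j)}\one\{Y_j<k\}$. Define $\hat G_k$ in the same way with $\one\{Y_j\ge k\}$.
\item For a candidate $(\tilde\theta,\tilde F)$ with transforms $\tilde H_k,\tilde G_k$, set
\begin{align*}
T_n(\tilde\theta,\tilde F)^2=\sum_{k=1}^K\int\Big\{&\big|\hat H_1(u,v)\tilde H_k(iu,iv')-\hat H_k(u,v')\tilde H_1(iu,iv)\big|^2\\
+&\big|\hat G_1(u,v)\tilde G_k(iu,iv')-\hat G_k(u,v')\tilde G_1(iu,iv)\big|^2\Big\}\,d\nu .
\end{align*}
\item Let $(\hat\theta_n,\hat F_n)$ be a measurable minimizer of $T_n$ over $\Theta\times\cF$, and report
\[
\mathcal C_n=\Big\{\tilde\theta\in\Theta:\min_{\tilde F\in\cF}T_n(\tilde\theta,\tilde F)\le t_n\Big\},\qquad t_n=2\sqrt{K/n}\,\big(1+\sqrt{2\log(1/\delta)}\big).
\]
\end{enumerate}
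\end{minipage}}
\end{center}

The transforms are linear in $\tilde F$. For convex $\cF$, the inner minimization is therefore a convex least-squares problem.

\medskip\noindent\textbf{Model extensions.} A judge may be noisier on long responses, and covariates scored by an LLM carry errors of their own. Appendix~\ref{app:ext} gives identification results for both settings when the observed scores are bounded.

\subsection{Convergence rates of the estimator}

The rate is governed by the condition
\begin{equation}\label{eq:szego}
\int_{\R}\log|\varphi(u)|\;e^{-\pi|\beta u|}\,du>-\infty. \tag{S}
\end{equation}

\begin{theorem}[Coverage and rate]\label{thm:rate}
Let $K\ge2$ and assume Conditions~\ref{c:nondeg} and~\ref{c:class}. Put $\mathrm{err}_n=\sup\{\|\tilde\theta-\theta\|:\tilde\theta\in\mathcal C_n\cup\{\hat\theta_n\}\}$.
\begin{enumerate}
\item[(a)] For every $n$ and every noise law, $\Pr(\theta\in\mathcal C_n)\ge1-\delta$.
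\item[(b)] For every noise law, $\mathrm{err}_n\to0$ in probability.
\item[(c)] If~\eqref{eq:szego} holds, then $\E[\mathrm{err}_n^2]\le C/n$, where $C$ depends on the true structure, $\Theta$, $\cF$ and $\delta$.
\end{enumerate}
\end{theorem}

Every infinitely divisible law satisfies~\eqref{eq:szego}, because the L\'evy--Khintchine formula gives $\log|\varphi(u)|\ge-C(1+u^2)$. This includes normal, Laplace, Cauchy and all other stable laws. Condition~\eqref{eq:szego} also holds whenever $\E e^{\eps/\beta}<\infty$, by Fact~\ref{f:szego} applied to $s\mapsto\E e^{s\eps}$. In particular it holds for all bounded noise, even if $\varphi$ has zeros.

\begin{theorem}[Lower bound when~\eqref{eq:szego} fails]\label{thm:lower}
Fix $K$, $\alpha$ and $\beta$, and let $d=1$. Suppose that $\varphi$ is even, integrable, Lipschitz and convex on $[0,\infty)$, and that~\eqref{eq:szego} fails. Let $P_0$ be the data law when $\gamma=0$, with $Z\sim N(0,1)$ independent of $X\sim\mathrm{Bernoulli}(1/2)$. There are data laws $P_n$, with the same $\alpha,\beta,Q$ and with $\E e^{(Z^2+X^2)/8}\le2$, whose gaps $\gamma_n$ satisfy
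\[
\gamma_n\to0,\qquad \sqrt n\,|\gamma_n|\to\infty,\qquad \mathrm{TV}(P_n^{\otimes n},P_0^{\otimes n})\to0 .
\]
\end{theorem}

Consequently, any confidence set with coverage $1-\delta>1/2$ over these laws contains both $0$ and $\gamma_n$ with $P_0$-probability at least $1-2\delta-o(1)$. Its diameter cannot be $O_p(n^{-1/2})$, even if $Q$ is known. For example, take $\varphi(u)=\exp(1-e^{\lambda|u|})$ with $\lambda>0$. For $K\ge2$, root-$n$ confidence sets exist at $P_0$ exactly when $\lambda<\pi|\beta|$.

\section{Reading the human-LLM gap in practice}\label{sec:practice}

If several judges are unbiased but noisy, equation~\eqref{eq:phantom} predicts that their apparent gap vectors are proportional. It also predicts larger entries for noisier judges. Table~\ref{tab} reproduces the significant Chatbot Arena coefficients from~\cite[Table 2]{bridge} and adds their ratios.

\begin{table}[h]
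\centering\small
\caption{Published gap estimates on Chatbot Arena (top) and their ratios (bottom)}\label{tab}
\begin{tabular}{lrrrrrr}
\toprule
 & GPT-4.1-nano & GPT-4.1 & GPT-4o-mini & LLaMa-3.1 & Selene & Prometheus\\
\midrule
Length & $-2.05$ & $-0.54$ & $-1.02$ & $-1.61$ & $-1.17$ & $-1.20$\\
Creativity & $-1.27$ & $-0.32$ & $-0.64$ & $-1.10$ & $-0.78$ & $-0.77$\\
Bold & $0.74$ & $0.25$ & $0.50$ & $0.77$ & $0.66$ & $0.62$\\
\midrule
Creativity/Length & $0.62$ & $0.59$ & $0.63$ & $0.68$ & $0.67$ & $0.64$\\
Bold/Length & $-0.36$ & $-0.46$ & $-0.49$ & $-0.48$ & $-0.56$ & $-0.52$\\
\bottomrule
\end{tabular}
\end{table}

The length coefficient varies by a factor of $3.8$ across judges, while the ratio of creativity to length stays between $0.59$ and $0.68$. The bold row is less closely proportional. The coefficients for length and creativity are smallest in magnitude for GPT-4.1 and largest for its nano version.

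Maia Polo et al.\ interpret the negative length coefficients as a relative preference for short answers, and note the conflict with Dubois et al.~\cite{dubois}. They attribute the similarity across judges to shared training. Since Arena voters favor longer answers~\cite{style}, noise alone could produce both observations. The table does not establish which explanation is right. Arena votes allow ties, however, and BigGen Bench has five levels. Under~\eqref{eq:model}, Theorem~\ref{thm:id} shows that the two explanations give different data distributions on both benchmarks.

\section{Discussion}

The rating scale determines whether an imperfect judge can be audited without further assumptions on its noise. Dropping ties, or collapsing a rubric to pass and fail, can destroy the identification of $\gamma$.

\medskip\noindent\textbf{Limitations.} The noise must be additive and independent of the human score, at least given $X$. The logistic link is essential. With a probit link, the Gaussian example of Section~\ref{sec:setup} is equivalent, for every $K$, to a noise-free model with gap $\gamma_{\rm app}$. The two links are close, so the constant in Theorem~\ref{thm:rate}(c) may be large; see~\cite{temp} for numerical evidence in a related binary model. The coverage of $\mathcal C_n$ does not depend on that constant, but the set may be wide at current benchmark sizes. We have not fitted the method to data.

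\medskip\noindent\textbf{Future work.} We do not derive a limiting distribution or an efficiency bound for $\hat\theta_n$. Theorem~\ref{thm:rate} needs a known light-tailed class for $(Z,X)$, although Theorem~\ref{thm:id} does not. Whether~\eqref{eq:szego} is necessary for all noise laws, beyond those in Theorem~\ref{thm:lower}, remains open.

\appendix
\section{Additional theoretical results and proofs}

\subsection{Conditions}\label{app:conds}

\begin{condition}\label{c:nondeg}
The law of $X$ is not concentrated on an affine hyperplane. The conditional law $F_x$ of $Z$ given $X=x$ is not a point mass, for $x$ in a set of positive probability.
\end{condition}

\begin{condition}\label{c:class}
The true $(\theta,F)$ lies in $\Theta\times\cF$. Here $\Theta$ is a compact subset of $\{\beta\ne0,\ 0<\alpha_2<\dots<\alpha_K\}$. The class $\cF$ is weakly closed, and $\sup_{F'\in\cF}\int e^{r\|(z,x)\|}\,dF'<\infty$ for every $r>0$.
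\end{condition}

\subsection{Auxiliary results}

We use two classical facts. The first is the theory of $H^\infty$ on the disc~\cite[Ch.~17]{rudin}, carried to a strip of width $B$ by a conformal map. Harmonic measure at the midpoint of the strip has density $1/(2B\cosh(\pi u/B))$ on each edge.

\begin{fact}[Szeg\H{o}]\label{f:szego}
Let $O\not\equiv0$ be bounded and analytic on a vertical strip of width $B$. Then $O$ has horizontal limits almost everywhere on both edges, and $\int\log|O|\,e^{-\pi|u|/B}du>-\infty$ along each edge, where $u=\operatorname{Im}s$. Conversely, let $m:\R\to[0,1]$ satisfy $\int\log m(u)\,e^{-\pi|u|/B}du>-\infty$. Then some such $O$ has $|O|=m(u)$ almost everywhere on both edges.
\end{fact}

\begin{fact}[P\'olya; see~{\cite[Ch.~XV]{feller}}]\label{f:polya}
Let $\varphi$ be continuous, even and convex on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(\infty)=0$. Then $\varphi$ is the characteristic function of a density $g(w)=\int\frac{1-\cos aw}{\pi aw^2}\,\Pi(da)$, for some probability measure $\Pi$ on $(0,\infty)$.
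\end{fact}

For an index $j=(k,x)$, put $a_j=\alpha_k+c^\top x$ and
\[
H_j(s)=\E[e^{sU}\one\{Y<k\}\mid X=x],\qquad G_j(s)=\E[e^{sU}\one\{Y\ge k\}\mid X=x].
\]
These transforms exist on a strip even when $Z$ has no moments.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $H_j$ is continuous on the closed strip between $\re s=0$ and $\re s=b$, analytic inside it, and positive at its real points. Moreover $G_j(s)=e^{-a_j}H_j(s+b)$.
\item[(ii)] For $k<k'$, the ratio $H_{k',x}/H_{k,x}$ lies in $(1,e^{\alpha_{k'}-\alpha_k})$ on any open real interval where $H_{k,x}$ is finite. It is strictly monotone there unless $F_x$ is a point mass, and is increasing if $b>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Pr(Y<k\mid U,X=x)=\sigma(a_j-bU)$. On the strip, $|e^{sU}|\sigma(a_j-bU)\le\max(1,e^{a_j})$. Dominated convergence and $\sigma(t)=e^t\sigma(-t)$ give (i).

For (ii), the ratio equals $\E_s[q(U)]$, where $q(t)=\sigma(a_{k',x}-bt)/\sigma(a_{k,x}-bt)$. Here $\E_s$ uses the conditional law of $U$ reweighted by $e^{sU}\sigma(a_{k,x}-bU)$. The function $q$ increases strictly with $bt$, from $1$ to $e^{\alpha_{k'}-\alpha_k}$. The derivative of the ratio is $\operatorname{Cov}_s(q(U),U)$, which has the sign of $b$ unless $F_x$ is a point mass.
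\end{proof}

\begin{lemma}\label{lem:rigid}
Let $K\ge2$ and assume Conditions~\ref{c:nondeg} and~\ref{c:class}. For $\zeta=(s,v,v')\in\R^{1+2d}$, put $L_k(\zeta)=\log H_k(s,v')-\log H_1(s,v)$. Let $\Delta=(h,\eta,\eta)$ and $\tau\in\R^K$. Suppose that either
\[
L_k(\zeta+\Delta)-L_k(\zeta)=\tau_k\ \text{ for all }k,\zeta,\qquad\text{or}\qquad \Delta^\top\nabla L_k(\zeta)=\tau_k\ \text{ for all }k,\zeta .
\]
Then $\Delta=0$ and $\tau=0$.
\end{lemma}

\begin{proof}
Set $v=0$. For a continuous function $f$ that does not depend on $k$, the two hypotheses become
\[
H_k(s+h,v'+\eta)=e^{\tau_k+f(s)}H_k(s,v'),\qquad (h\partial_s+\eta^\top\nabla_{v'})H_k(s,v')=(\tau_k+f(s))H_k(s,v').
\]
Now $H_k(s,v')=\E[e^{v'^\top X}H_{k,X}(s)]$. Apply uniqueness of Laplace transforms in $v'$ at each rational $s$, and then continuity in $s$. For almost every $x$ and all $s$, we obtain respectively
\[
\log\frac{H_{k,x}(s+h)}{H_{k,x}(s)}+\eta^\top x=\tau_k+f(s),\qquad h\,(\log H_{k,x})'(s)+\eta^\top x=\tau_k+f(s).
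\]
Choose such an $x$ with $F_x$ not a point mass, and subtract the case $k=1$ from the case $k=2$. The function $\ell=\log(H_{2,x}/H_{1,x})$ then has $\ell(\cdot+h)-\ell$ constant, or $h\ell'$ constant. By Lemma~\ref{lem:basic}, $\ell$ is bounded and strictly monotone on $\R$, so $h=0$. The last display now makes $\eta^\top X$ almost surely constant, so $\eta=0$. Hence $\tau=0$.
\end{proof}

\subsection{Proofs}

\subsubsection{Theorem~\ref{thm:id}}

\begin{proof}
Let $\mathcal X$ be a set of probability one on which the two structures give the same conditional law of $(W,Y)$. All values of $x$ below lie in $\mathcal X$. By Condition~\ref{c:nondeg}, the differences $x-x'$ span $\R^d$.

\emph{Step 1: the sign of $\beta$.} Given $X=x$, the laws of $Z$ on $\{Y\ge1\}$ and on $\{Y=0\}$ have likelihood ratio proportional to $e^z$. Therefore the function
\[
w\mapsto\beta\,\{\Pr(U>w\mid Y\ge1,x)-\Pr(U>w\mid Y=0,x)\}
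\]
is nonnegative, and it vanishes almost everywhere exactly when $F_x$ is a point mass. Replacing $U$ by $W$ convolves this function with $Q$, which preserves both properties by Tonelli's theorem. So $\beta$ and $\tilde\beta$ have the same sign, and both structures satisfy Condition~\ref{c:nondeg}. After changing the sign of $W$ and exchanging the structures if necessary, we may assume $0<b\le\tilde b$. Put $h=\tilde b-b$ and $\lambda_j=\tilde a_j-a_j$.

\emph{Step 2: cancelling the noise.} Equivalence gives $\varphi(u)H_j(iu)=\tilde\varphi(u)\tilde H_j(iu)$ for real $u$. Both characteristic functions are nonzero near $0$. Hence $H_j\tilde H_l-\tilde H_jH_l$ vanishes on a segment of the imaginary axis, for any indices $j,l$. By Schwarz reflection it vanishes on $0\le\re s\le b$. Likewise $G_j\tilde G_l=\tilde G_jG_l$ on $-b\le\re s\le0$.

Define the meromorphic function $R_{jl}=\tilde H_j/\tilde H_l$ on $0<\re s<\tilde b$. It equals $H_j/H_l$ on $0<\re s<b$. By Lemma~\ref{lem:basic}(i), the identity $G_j/G_l=\tilde G_j/\tilde G_l$ becomes
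\begin{equation}\label{eq:quasi}
R_{jl}(s+h)=e^{\lambda_j-\lambda_l}R_{jl}(s),\qquad 0<\re s<b .
\end{equation}
If $h=0$, then $\lambda_{k,x}=\tilde\alpha_k-\alpha_k+(\tilde c-c)^\top x$ does not depend on $(k,x)$. This gives $\tilde c=c$, and then $\tilde\alpha=\alpha$ because $\tilde\alpha_1=\alpha_1=0$. So $\tilde\theta=\theta$. From now on assume $h>0$.

\emph{Step 3: continuation to the plane.} The strip $0<\re s<\tilde b$ is wider than $h$. Thus~\eqref{eq:quasi} extends $R_{jl}$ to a meromorphic function on $\C$ that satisfies~\eqref{eq:quasi} everywhere. It is finite and positive on $\R$. The same statements hold for
\[
S_{jl}(s)=e^{-(a_j-a_l)}R_{jl}(s+b).
\]
By continuity, $R_{jl}=H_j/H_l$ and $S_{jl}=G_j/G_l$ on the imaginary axis near $0$.

Call $(j,j')$ \emph{ascending} if $j=(k,x)$ and $j'=(k',x)$ with $k<k'$. For such a pair, $\lambda_{j'}-\lambda_j$ does not depend on $x$. Choose $x$ with $\tilde F_x$ not a point mass. Then $R_{j'j}$ is strictly increasing on $(0,\tilde b)$ by Lemma~\ref{lem:basic}(ii), so~\eqref{eq:quasi} gives $\lambda_{j'}-\lambda_j>0$.

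\emph{Step 4: comparing two ascending pairs.} Let $(j,j')$ and $(l,l')$ be ascending. On the imaginary axis, $H_{k,x}+G_{k,x}$ does not depend on $k$. Near $0$ on that axis we therefore have
\[
H_j(R_{j'j}-1)=G_j(1-S_{j'j}),\qquad H_l(R_{l'l}-1)=G_l(1-S_{l'l}).
\]
With $P=R_{jl}/S_{jl}$, it follows that
\begin{equation}\label{eq:four}
P\,(R_{j'j}-1)(1-S_{l'l})=(R_{l'l}-1)(1-S_{j'j}).
\end{equation}
Both sides are meromorphic, so~\eqref{eq:four} holds on $\C$. The function $P$ has period $h$. A shift by $h$ multiplies each of the other four functions by a constant larger than $1$.

Evaluate~\eqref{eq:four} at $s+mh$, with $s$ real and $m$ an integer. Letting $m\to-\infty$ gives $P(s)=1$. Letting $m\to+\infty$ and comparing leading terms gives $PR_{j'j}S_{l'l}=R_{l'l}S_{j'j}$ at $s$. These two conclusions say that
\begin{equation}\label{eq:RS}
R_{jl}=S_{jl}\quad\text{and}\quad R_{j'l'}=S_{j'l'}\quad\text{on }\R .
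\end{equation}
At $s=0$ they equate odds, so $H_j(0)=H_l(0)$ and $H_{j'}(0)=H_{l'}(0)$.

\emph{Step 5: conclusions.} If $K\ge3$, apply Step 4 to the pairs $((1,x),(2,x))$ and $((2,x),(3,x))$. We get $\Pr(Y<1\mid x)=\Pr(Y<2\mid x)$, which is false. So $h>0$ is impossible, and (b) follows.

Let $K=2$, and take $j=(1,x)$, $j'=(2,x)$, $l=(1,x')$, $l'=(2,x')$. The values at $s=0$ show that $Y$ is independent of $X$. By~\eqref{eq:RS} and~\eqref{eq:quasi}, the continuous function $f=\log R_{jl}$ satisfies
\[
f(s+b)-f(s)=c^\top(x-x'),\qquad f(s+h)-f(s)=(\tilde c-c)^\top(x-x').
\]
Each equation determines $\lim_{s\to\infty}f(s)/s$. Equating the limits for all $x,x'$ gives $c/b=(\tilde c-c)/h$. Hence $\tilde\gamma=\tilde c/(b+h)=c/b=\gamma$, which proves (a).

Finally, $R_{j'j}(s)$ tends to $\infty$ as $s\to+\infty$ and to $0$ as $s\to-\infty$. Consider either structure. If $\E[e^{rZ}\mid x]$ were finite for all $r>0$, the identity theorem would give $R_{j'j}=H_{j'}/H_j$ on $\re s>0$. This contradicts the upper bound in Lemma~\ref{lem:basic}(ii). If it were finite for all $r<0$, the same identity would hold on $\re s<b$ and contradict the lower bound. So each $x$ has a positive integer $r$ with $\E[e^{rZ}\mid x]=\E[e^{-rZ}\mid x]=\infty$. One such $r$ serves a set of positive probability, which proves (c).
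\end{proof}

\subsubsection{Proposition~\ref{prop:sharp}}

\begin{proof}
(a) Given $X=x$, let $Z$ have density proportional to $(1+e^z)\one\{|z-\mu^\top x|\le1\}$. Let $\eps$ have density proportional to $e^{t/2}\one\{|t|\le1\}$, and let $W=Z+\eps$. Put $z_1=Z-\mu^\top x$ and $z_2=\eps$. On $[-1,1]^2$, the conditional density of $(z_1,z_2,Y)$ is proportional to
\[
e^{z_2/2}\quad\text{if }Y=0,\qquad\qquad e^{\mu^\top x+(z_1+z_2)/2}\,e^{z_1/2}\quad\text{if }Y=1.
\]
Integrate along a line $z_1+z_2=\text{const}$ and use the symmetry between $z_1$ and $z_2$. The log odds of $Y=1$ given $(W,X)$ equal $\tilde Z:=(W+\mu^\top X)/2$. Since $W=2\tilde Z-\mu^\top X$, this is the required noise-free structure.

(b) We use cutoffs $-a$ and $a$; a translation restores $\alpha_1=0$. Let $Z$ be independent of $X$, with density proportional to $1/\cosh(z/2)$. Let $\eps$ have density proportional to $1/(\cosh t+\cosh(a/2))$, and let $W=Z+\eps$.

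Fix a cutoff $\kappa\in\{-a,a\}$, and put $m(z)=1/\{\cosh(z/2)\cosh((z-\kappa)/2)\}$. Then $z_2=\eps+\kappa/2$ has density proportional to $m$. With $z_1=Z$, the joint density of $(z_1,z_2)$ and a rating above ($+$) or below ($-$) the cutoff is proportional to
\[
e^{\pm(z_1-\kappa)/2}\,m(z_1)\,m(z_2).
\]
By the same symmetry, the log odds given $W$ are $(z_1+z_2)/2-\kappa=W/2-3\kappa/4$. So $Y$ follows an ordered logit model in $\tilde Z=W/2$, with cutoffs $-3a/4$ and $3a/4$.
\end{proof}

\subsubsection{Theorem~\ref{thm:rate}}

\begin{proof}
By Condition~\ref{c:class}, $\Theta\times\cF$ is compact and all candidate transforms are entire. These transforms and their gradients are bounded on every set of arguments with bounded real part, uniformly over $\Theta\times\cF$. They converge locally uniformly when $(\tilde\theta,\tilde F)$ converges, by uniform integrability and Montel's theorem.

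For $\zeta=(s,v,v')\in\C^{1+2d}$, write $A(\zeta)=H_1(s,v)$ and $B_k(\zeta)=H_k(s,v')$. Put
\[
D_k^-=A\tilde B_k-B_k\tilde A,\qquad D_k^+(\zeta)=G_1(s,v)\tilde G_k(s,v')-G_k(s,v')\tilde G_1(s,v).
\]
The population version of the criterion is
\[
T(\tilde\theta,\tilde F)^2=\sum_k\int|\varphi(u)|^2\big\{|D_k^-(i\xi)|^2+|D_k^+(i\xi)|^2\big\}\,d\nu(\xi).
\]
It is continuous, and it vanishes at $(\theta,F)$.

\emph{Step 1: sampling error.} Candidate transforms have modulus at most $1$ at imaginary arguments. By the triangle inequality, $\sup|T_n-T|\le\rho_n$, where
\[
\rho_n^2=2\sum_k(\epsilon_{n,1}^2+\epsilon_{n,k}^2),\qquad \epsilon_{n,k}^2=\|\hat H_k-\E\hat H_k\|_{L^2(\nu)}^2+\|\hat G_k-\E\hat G_k\|_{L^2(\nu)}^2 .
\]
Since $\E\epsilon_{n,k}^2\le1/n$, we have $\E\rho_n^2\le4K/n$. In particular $\E T_n(\theta,F)\le2\sqrt{K/n}$.

The statistic $T_n(\theta,F)$ is the norm of an average of $n$ independent vectors. For each $k$, the two cross-products from one observation have moduli summing to at most $2$. So each vector has norm at most $2\sqrt K$, and changing one observation changes $T_n$ by at most $4\sqrt K/n$. McDiarmid's inequality gives $\Pr(T_n>\E T_n+t)\le e^{-nt^2/(8K)}$, which proves (a).

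\emph{Step 2: an algebraic identity.} Put $p=(b,-c,-c)$, $\Delta=\tilde p-p$ and $\tau_k=\tilde\alpha_k-\alpha_k$. By~\eqref{eq:shift},
\[
D_k^+(\zeta-p)=e^{-\tilde\alpha_k}A(\zeta)\tilde B_k(\zeta+\Delta)-e^{-\alpha_k}B_k(\zeta)\tilde A(\zeta+\Delta).
\]
Eliminating $B_k$ yields
\begin{equation}\label{eq:key}
e^{\alpha_k}\tilde A(\zeta)D_k^+(\zeta-p)-\tilde A(\zeta+\Delta)D_k^-(\zeta)=A(\zeta)N_k(\zeta),
\end{equation}
where
\[
N_k(\zeta)=e^{-\tau_k}\tilde A(\zeta)\tilde B_k(\zeta+\Delta)-\tilde A(\zeta+\Delta)\tilde B_k(\zeta).
\]

\emph{Step 3: consistency.} Suppose $T(\tilde\theta,\tilde F)=0$. Since $\varphi\ne0$ near $0$, the entire functions $D_k^\pm$ vanish on an open subset of $i\R^{1+2d}$, and hence everywhere. From $D_k^-=0$ we get $\log(\tilde B_k/\tilde A)=L_k$ at real points. From~\eqref{eq:key} we get $N_k=0$, that is, $L_k(\cdot+\Delta)-L_k=\tau_k$. Lemma~\ref{lem:rigid} gives $\tilde\theta=\theta$.

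By compactness, $T$ is bounded away from zero when $\tilde\theta$ lies outside a fixed neighborhood of $\theta$. Also, every $\tilde\theta\in\mathcal C_n\cup\{\hat\theta_n\}$ has some $\tilde F$ with
\begin{equation}\label{eq:small}
T(\tilde\theta,\tilde F)\le t_n+2\rho_n .
\end{equation}
This proves (b).

\emph{Step 4: moving the contour.} Assume~\eqref{eq:szego}. By Fact~\ref{f:szego}, there is a bounded analytic $O$ on the strip between $\re s=0$ and $\re s=b$ whose modulus on both edges is $|\varphi(\operatorname{Im}s)|$. For $y\in\R^{1+2d}$, put
\[
\omega_y(\zeta)=O(s)\exp(\zeta^\top\zeta+y^\top\zeta).
\]
Consider the integral of $\omega_y(\zeta)\tilde A(\zeta)D_k^+(\zeta-p)$ over $\zeta\in tp+i\R^{1+2d}$. The integrand has Gaussian decay, so by Cauchy's theorem the integral is constant for $t\in(0,1)$. Dominated convergence as $t\to0$ and $t\to1$ gives
\[
\int(\omega_y\tilde A)(i\xi)\,D_k^+(i\xi-p)\,d\xi=\int(\omega_y\tilde A)(p+i\xi)\,D_k^+(i\xi)\,d\xi .
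\]
Both $|\omega_y(i\xi)|$ and $|\omega_y(p+i\xi)|$ are at most $C_y|\varphi(u)|e^{-\|\xi\|^2}$. Multiply~\eqref{eq:key} by $\omega_y$, integrate over $i\R^{1+2d}$, and apply Cauchy--Schwarz under $\nu$. Uniformly over $\Theta\times\cF$,
\begin{equation}\label{eq:weak}
\Big|\int(\omega_yAN_k)(i\xi)\,d\xi\Big|\le C_y'\,T(\tilde\theta,\tilde F).
\end{equation}

\emph{Step 5: linear growth of $T$.} The quantity $r=\|(\Delta,\tau)\|$ is comparable to $\|\tilde\theta-\theta\|$ on $\Theta$. We claim that $T\ge c_0r$ on $\Theta\times\cF$ for some $c_0>0$.

If not, some sequence of candidates has $r_m>0$ and $T_m/r_m\to0$. Pass to a subsequence along which the candidates converge and $(\Delta_m,\tau_m)/r_m\to(\dot\Delta,\dot\tau)\ne0$. Write $\tilde A,\tilde B_k$ for the transforms of the limiting candidate. This candidate has $T=0$. By Step 3, $r_m\to0$ and $\log(\tilde B_k/\tilde A)=L_k$.

The functions $N_{k,m}/r_m$ are uniformly bounded on $i\R^{1+2d}$. They converge pointwise to the entire function
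\[
\dot N_k=\tilde A\,\dot\Delta^\top\nabla\tilde B_k-\tilde B_k\,\dot\Delta^\top\nabla\tilde A-\dot\tau_k\tilde A\tilde B_k .
\]
Dividing~\eqref{eq:weak} by $r_m$ and passing to the limit gives
\[
\int e^{iy^\top\xi}\,O(iu)\,e^{-\|\xi\|^2}(A\dot N_k)(i\xi)\,d\xi=0\qquad\text{for all }y .
\]
By uniqueness of Fourier transforms, the integrand vanishes almost everywhere. Both $|O(iu)|=|\varphi(u)|$ and $A(i\xi)$ are nonzero near $\xi=0$, so $\dot N_k\equiv0$. At real points this says $\dot\Delta^\top\nabla L_k=\dot\tau_k$. Lemma~\ref{lem:rigid} gives $(\dot\Delta,\dot\tau)=0$, a contradiction.

The claim and~\eqref{eq:small} give $\mathrm{err}_n\le C(t_n+2\rho_n)$, which proves (c).
\end{proof}

\subsubsection{Theorem~\ref{thm:lower}}

\begin{proof}
Dividing $W$ by $\beta$, we may assume $\beta=1$. Let $f$ be the standard normal density, $p_y(z)=\Pr(Y=y\mid Z=z)$, and $\mathcal H=L^2((1+w^2)\,dw)$. Let $g$ be the noise density from Fact~\ref{f:polya}. The functions $\varphi$ and $\varphi'$ are bounded and integrable, so $g\in\mathcal H$ by Plancherel's theorem. By Minkowski's inequality, convolution with $g$ maps $L^1((1+|z|)\,dz)$ boundedly into $\mathcal H$.

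Fact~\ref{f:polya} also gives
\[
\int_{w-1}^{w+1}g\ \ge\ \frac{2}{\pi(1+|w|)^2}\int\frac{1-|\sin a|/a}{a}\,\Pi(da).
\]
Since $p_yf$ is bounded below on $[-1,1]$, there is $c_1>0$ with
\begin{equation}\label{eq:tail}
\big((p_yf)*g\big)(w)\ge c_1/(1+w^2)\qquad\text{for all }y,w.
\end{equation}

\emph{Step 1: approximating a change in $\gamma$.} We show that $((p_y'f)*g)_y$ lies in the closure in $\mathcal H^{K+1}$ of the subspace $\{((p_ym)*g)_y:m\in C_c^\infty\}$.

Let functions $\ell_0,\dots,\ell_K\in L^2(dw/(1+w^2))$ annihilate this subspace, and put $\psi_y(z)=\int\ell_y(w)g(w-z)\,dw$. Each $\psi_y$ is continuous and $O(1+|z|)$, and $\sum_yp_y\psi_y=0$. By the Hahn--Banach theorem, it suffices to show that every $\psi_y$ vanishes.

By partial fractions, the functions $p_y(z)\prod_k(e^{\alpha_k}+e^z)$ form a basis of the polynomials in $e^z$ of degree at most $K$. After an invertible linear change of the $\ell_y$, and the same change of the $\psi_y$, the relation becomes
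\begin{equation}\label{eq:relation}
\sum_{j=0}^Ke^{jz}\psi_j(z)=0 .
\end{equation}
Choose a nonzero Schwartz function $\chi$ whose Fourier transform $\hat\chi$ is supported in $[-1,1]$. Define
\[
\Omega(s)=\int e^{-sz}\chi(z)\psi_0(z)\,dz .
\]
For $z\le0$, equation~\eqref{eq:relation} gives $e^{-z}|\psi_0(z)|\le\sum_{j\ge1}|\psi_j(z)|$. So $\Omega$ is bounded and continuous on $0\le\re s\le1$, and analytic inside.

On the left edge, $\Omega(iu)=\int\ell_0\cdot\big((\chi e^{-iu\,\cdot})*g\big)$. The second factor has Fourier transform $\hat\chi(\cdot-u)\varphi$. For $|u|\ge2$, Cauchy--Schwarz and Plancherel give
\[
|\Omega(iu)|\le C\operatorname*{ess\,sup}_{|t-u|\le1}\big(\varphi(t)+|\varphi'(t)|\big)\le C\varphi(|u|-2),
\]
where the last step uses convexity. Since~\eqref{eq:szego} fails, $\int\log|\Omega(iu)|e^{-\pi|u|}du=-\infty$. Fact~\ref{f:szego} gives $\Omega\equiv0$. The zeros of $\chi$ are isolated, so $\psi_0=0$. Dividing~\eqref{eq:relation} by $e^z$ and repeating shows that all $\psi_j$ vanish.

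\emph{Step 2: the alternatives.} Fix $L>1$. By Step 1, there is $m\in C_c^\infty$ such that $((p_ym-p_y'f)*g)_y$ has norm at most $L^{-2}$. Integrating and summing over $y$ shows that $|\int m|\le CL^{-2}$. Replace $m$ by $m-f\int m$. Then $\int m=0$, the ratio $m/f$ is bounded, and the norm is at most $CL^{-2}$. The constants $C$ do not depend on $L$.

For small $t$, define a structure with $\gamma=t$ as follows. Given $X=0$, let $Z$ have density $f$. Given $X=1$, let $Z+t$ have density $f+tm$. The bound $\E e^{(Z^2+X^2)/8}\le2$ is strict at $t=0$, so it holds for small $t$. Call the data law $P^{(t)}$. It agrees with $P_0$ on $\{X=0\}$. Given $X=1$, the pair $(W,Y)$ has density
\[
q_{t,y}=\{p_y(\cdot-t)(f+tm)\}*g .
\]
As $t\to0$, the quotient $(q_{t,y}-q_{0,y})/t$ converges in $\mathcal H$ to $(p_ym-p_y'f)*g$. By~\eqref{eq:tail}, the chi-squared divergence of $P^{(t)}$ from $P_0$ is at most $CL^{-4}t^2$ for all small $t$.

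Take $t=L/\sqrt n$. For large $n$, the divergence between the $n$-fold products is at most $e^{C/L^2}-1$. Letting $L=L_n\to\infty$ slowly enough proves the theorem.
\end{proof}

\section{Model extensions}\label{app:ext}

\begin{proposition}
Let $K\ge2$ and assume Condition~\ref{c:nondeg}.
\begin{enumerate}
\item[(a)] (Covariate-dependent noise.) Enlarge the model by requiring only that $\eps$ be independent of $(Z,Y)$ given $X$, with $\E[\eps\mid X]$ constant. If $W$ is bounded, then $\theta$ is identified.
\item[(b)] (Noisy covariates.) Suppose instead that we observe $Y$ and $V=(U,X)+\boldsymbol\eps$, where the vector $\boldsymbol\eps$ has an unknown law and is independent of $(Z,X,Y)$. If $V$ is bounded and no nonzero linear combination of $(Z,X)$ is independent of $Z$, then $\theta$ is identified.
\end{enumerate}
\end{proposition}

\begin{proof}
Independent variables with a bounded sum are bounded. So all transforms below are finite at all real arguments, for the true structure and for any equivalent one.

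(a) Let $M_x(s)=\E[e^{s\eps}\mid X=x]$. For almost every $x$, the data determine $M_xH_{k,x}$ and $M_xG_{k,x}$. They therefore determine
\[
\ell_k=\log(H_{k,x}/H_{1,x})\qquad\text{and}\qquad\log(G_{k,x}/G_{1,x})=\ell_k(\cdot+b)-\alpha_k .
\]
For an equivalent structure, $\ell_2$ must have constant increments over steps of length $\tilde b-b$. It is bounded and strictly monotone when $F_x$ is not a point mass. So $\tilde b=b$, and then $\tilde\alpha=\alpha$.

The data now determine
\[
\frac{(M_xH_{1,x})(s+b)}{(M_xG_{1,x})(s)}=e^{c^\top x}\frac{M_x(s+b)}{M_x(s)} .
\]
Multiplying over $s=0,b,\dots,(m-1)b$ gives the $m$th conditional moment of the bounded variable $e^{c^\top x+b\eps}$. These moments determine its law, and hence $c^\top x+b\,\E[\eps\mid x]$. The second term is constant in $x$, so $c$ is determined.

(b) Put $V^*=(U,X)$ and $\vartheta=(b,-c)$, so that $Z=\vartheta^\top V^*$. The data determine $H_k/H_1$ and $G_k/G_1$ on $\R^{1+d}$. Let $\Delta=\tilde\vartheta-\vartheta$. By~\eqref{eq:shift}, the bounded function $\log(H_2/H_1)$ has constant increments along $\Delta$. It is therefore invariant under translation by $\Delta$.

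Put $\kappa=e^{\alpha_2}$, $q(z)=1/\{(1+e^z)(\kappa+e^z)\}$ and $J(t)=\E[e^{t^\top V^*}q(Z)]$. Then
\[
\frac{H_2}{H_1}=\kappa\,\frac{\varrho+1}{\varrho+\kappa},\qquad\text{where }\varrho(t)=\frac{J(t+\vartheta)}{J(t)} .
\]
So $\varrho$ is also invariant under translation by $\Delta$. Telescoping gives
\[
J(m\vartheta+m'\Delta)\,J(0)=J(m\vartheta)\,J(m'\Delta)\qquad\text{for all integers }m,m'\ge0 .
\]
Under the law reweighted by $q(Z)$, the mixed moments of the bounded variables $e^Z$ and $e^{\Delta^\top V^*}$ factorize, so these variables are independent. Reweighting by $1/q(Z)$ preserves this independence. Since $\Delta^\top V^*$ is a linear combination of $(Z,X)$, the hypothesis forces $\Delta=0$. Finally,~\eqref{eq:shift} determines each $\alpha_k$.
\end{proof}

\end{document}
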